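\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ud}{{\updownarrow}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\eval}{\textsl{eval}}
\newcommand{\cx}{\mathsf{c}}
\newcommand{\Df}{\mathrm{D}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\Wc}{W_{\mathrm{ctx}}}
\newcommand{\Wr}{W_{\mathrm{rel}}}
\newcommand{\On}{\mathit{On}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\EndEx}{\hfill$\Diamond$}

\title{Weights or PSPACE: A Dichotomy for Qualitative Model Preferences,
with an Application to Multi-Relational Contextual Hierarchies}
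\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-relational Contextualized Knowledge Repositories (CKRs) combine the
preferences of their contexts and relations into a model preference that can be
cyclic. This obstructs reasoning by Answer Set Programming (ASP) and may leave no
preferred model. We determine the cost of such cycles for every \emph{qualitative}
preference, that is, every fixed asymmetric Boolean combination of inclusion tests
between two answer sets of a ground normal program. A simple test separates two
cases. In the first, the preference is refined by integer weights, and a preferred
answer set can be read off an overall weight in the tropical semiring. In the
second, entailment is PSPACE-hard under \emph{every} semantics that selects at
least one answer set, and selects only answer sets that are preferred or lie on a
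cycle. Moreover, an algebraic measure whose semiring and formula do not depend on
the program then needs exponentially many bits to find such an answer set. We also
classify the grid-shaped context hierarchies. On every grid with two non-empty
relations, such as time and coverage, the PSPACE lower bound holds in data
complexity, with two defeasible axioms and without \eval-expressions.
\end{abstract}

\section{Introduction}

Knowledge that holds in general often has exceptions in a particular place or
period, and formalisms for contextual reasoning have to decide which exceptions
to accept. In \emph{Contextualized Knowledge Repositories (CKRs)} (Serafini and
Homola 2012), contexts inherit defeasible description logic axioms and may override
their instances if this is justified (Bozzato, Eiter and Serafini 2018). In a
hierarchy of contexts, models that override more general axioms are preferred
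(Bozzato, Serafini and Eiter 2018).

Bozzato, Eiter and Kiesel (2021), henceforth BEK, extended this approach to several
contextual relations, for instance time and coverage. They proposed two ways of
computing preferred models with Answer Set Programming (ASP): the asprin system
(Brewka et al.\ 2015), and algebraic measures over semirings (Eiter and Kiesel
2020). Both meet the same obstacle. The combined preference need not be transitive
and can have cycles. BEK therefore restrict the \eval-expressions by which contexts
refer to each other, and they name a refinement of the preference as a topic for
further work.

One would hope that cycles are a technical nuisance. There are many ways to choose
from a cyclic relation, such as passing to its transitive closure or deleting some
comparisons on cycles, and one of them might be within reach of ASP. We show that
none is, unless the polynomial hierarchy equals PSPACE. This is not a peculiarity
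of CKRs. Our contributions are as follows.

\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=*]
\item We prove a dichotomy for all preferences that are fixed asymmetric Boolean
combinations of inclusion tests (Theorem~\ref{thm:main}). Either the preference is
refined by integer weights, or all its \emph{repairs} have PSPACE-hard entailment.
A repair is any semantics that keeps some answer set and discards each one that is
beaten without lying on a cycle.

\item The lower bound rests on a simulation lemma. Any such preference that admits
one cycle can carry out the iteration of an arbitrary function, without creating
additional cycles (Section~\ref{sec:enc}).

\item We determine the grid-shaped hierarchies on which the lower bound holds for
CKRs, with and without \eval\ (Theorem~\ref{thm:ckr}). Two non-empty relations
always suffice, even without \eval\ and with a fixed TBox. A small example also
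shows that the correctness theorem for the asprin encoding of BEK needs an
amendment.

\item For the same class of preferences, we characterize when a preferred answer
set is obtainable as an overall weight of polynomial length, using a semiring and
formula that are independent of the program (Theorem~\ref{thm:sem}). The condition
is acyclicity, which is weaker than transitivity.
\end{enumerate}

Thus, for reasoning with ASP, cycles have to be excluded when a qualitative
preference is designed. Resolving them afterwards is too expensive.

\section{Preliminaries}

\head{Programs and Algebraic Measures.}
Programs $\Pi$ are ground and normal, possibly with constraints. Interpretations
are sets of atoms, and $\mathcal{AS}(\Pi)$ is the set of answer sets. A
\emph{weighted formula} $\alpha$ over a semiring
$\mathcal R=(R,\oplus,\otimes,e_\oplus,e_\otimes)$ is built from literals and
elements of $R$ by $+$ and $*$. Its value $\mu(X)$ in an interpretation $X$ results
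from reading true literals as $e_\otimes$, false ones as $e_\oplus$, and $+,*$ as
$\oplus,\otimes$. The \emph{overall weight} of the \emph{algebraic measure}
$\langle\Pi,\alpha,\mathcal R\rangle$ is
$\mu(\Pi)=\bigoplus_{X\in\mathcal{AS}(\Pi)}\mu(X)$. The \emph{tropical} semiring is
$(\mathbb Q\cup\{\infty\},\min,+,\infty,0)$.

\head{Multi-relational Simple CKRs.}
We recall what we need from BEK. A context structure $\Cl$ is a finite set
$\mathsf N$ with strict orders $\prec_1,\dots,\prec_m$, where smaller means more
specific or more recent. We consider \emph{grids}. Here $\mathsf N$ is a product of
$m$ posets, and $\cx\prec_i\cx'$ holds if $\cx$ is smaller in coordinate $i$ and
equal to $\cx'$ elsewhere. Every single-relational structure is a grid, and so is a
coverage hierarchy repeated over time slices. A \emph{slot} is a pair $(i,\cx)$
such that $\cx$ is not $\prec_i$-maximal. We write $\preceq_*$ for the reflexive
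and transitive closure of the union of all relations, and $\preceq_{-i}$ if
$\prec_i$ is left out.

A \emph{simple CKR (sCKR)} attaches a $\mathcal{SROIQ}$-RL knowledge base to each
context. It may use concepts $\eval(A,\cx)$, denoting the extension of $A$ at
$\cx$, and defeasible axioms $\Df_i(\alpha)$. A \emph{clashing assumption map}
$\chi$ gives each slot $(i,\cx)$ a set $\chi_i(\cx)$ of \emph{exceptions}. These
are instances $\alpha(\mathbf e)$ of inherited axioms $\Df_i(\alpha)$, and the
context that states the axiom is their \emph{source}. A \emph{CAS-model} for $\chi$
has one interpretation per context, with a common domain and common individuals,
such that
\begin{enumerate}[label=(\roman*),nosep]
\item a strict axiom or assertion stated at $\cx$ holds at all $\cx'\preceq_*\cx$;
\item if $\Df_i(\alpha)$ is stated at $\cx$, then $\alpha$ holds at all
$\cx'\preceq_{-i}\cx$;
\item if in addition $\cx''\prec_i\cx'$, then the instances of $\alpha$ outside
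$\chi_i(\cx'')$ hold at $\cx''$.
\end{enumerate}
The map $\chi$ is \emph{justified} if it has a CAS-model and each exception
$\alpha(\mathbf e)\in\chi_i(\cx)$ has a \emph{clashing set}. This is a satisfiable
set of assertions that contradicts $\alpha(\mathbf e)$ and holds at $\cx$ in all
CAS-models for $\chi$. As in the ASP encoding of BEK, we assume unique names,
consider exceptions on the finitely many named individuals, and record the source
with each exception.

On grids, the local preference and the model preference are as follows.
\begin{description}[nosep]
\item[(LP)] $\chi_i(\cx)\geq\chi'_i(\cx)$ if for each exception in
$\chi_i(\cx)\setminus\chi'_i(\cx)$ there is one in
$\chi'_i(\cx)\setminus\chi_i(\cx)$ whose source is strictly smaller in coordinate
$i$. The strict part of $\geq$ is written $>$.
\item[(MP)] $\chi$ \emph{wins on relation $i$} against $\chi'$ if
$\chi_i(\cx)>\chi'_i(\cx)$ for some $\cx$, and $\chi'_i(\cx)>\chi_i(\cx)$ for no
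$\cx$. It is \emph{preferred to} $\chi'$ if it wins on some $i$, and neither map
wins on any $j<i$.
\end{description}
The \emph{CKR models} are the CAS-models of those justified maps to which no
justified map is preferred.

\section{Qualitative Preferences and their Repairs}

\head{Syntax.}
Fix $k$ \emph{criteria} $1,\dots,k$. Each program comes with an assignment of
criteria to some of its atoms, at most one per atom. The \emph{events} are the
symbols $g\dn$ and $g\up$ for criteria $g$, and a \emph{pattern} is a set of
events. The pattern $\pat(X,Y)$ contains $g\dn$ iff $X\setminus Y$ has an atom of
criterion $g$, and $g\up$ iff $Y\setminus X$ has one. The \emph{converse} $\bar p$
of $p$ exchanges $\dn$ and $\up$, so $\pat(Y,X)$ is the converse of $\pat(X,Y)$. We
call $p$ \emph{symmetric} if $p=\bar p$.

\begin{definition}[qualitative preference]
A \emph{qualitative preference} is a set $W$ of patterns such that $p\in W$ implies
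$\bar p\notin W$. We write $X\to Y$, and say that $Y$ \emph{improves} $X$, if
$\pat(X,Y)\in W$. The \emph{improvement graph} of $\Pi$ is
$(\mathcal{AS}(\Pi),\to)$. An answer set is \emph{preferred} if it has no outgoing
edge.
\end{definition}

These are exactly the asymmetric Boolean combinations of the tests $X\subseteq Y$
and $Y\subseteq X$ on the individual criteria. They include subset minimization,
its Pareto and lexicographic combinations, and majority voting among subset
criteria. On a fixed grid they include (MP), with one criterion for each slot and
source. Note that $W$ contains no symmetric pattern.

\begin{example}\label{ex:two}
Suppose that exceptions occur in two slots only, and that each slot receives them
from a single source. Then (LP) is set inclusion, and we take the slots as
criteria. We write patterns as pairs, with $0$ for no event and $\ud$ for both
events. If the slots belong to the same relation, (MP) is
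\[
\Wc=\{(\dn,\ud),\ (\ud,\dn),\ (\dn,\dn),\ (\dn,0),\ (0,\dn)\}.
\]
If the first slot belongs to a relation of smaller index than the second, (MP) is
$\Wr=\Wc\cup\{(\dn,\up)\}$.\EndEx
\end{example}

\begin{example}\label{ex:cycle}
Consider the grid
$\{\mathit{new},\mathit{old}\}\times\{\mathit{local},\mathit{world}\}$, with time
as relation~1 and coverage as relation~2, and the axioms
\[
\begin{array}{ll}
(\mathit{old},\mathit{local}): &
 \Df_1(V\sqsubseteq A),\ \ \Df_1(V\sqsubseteq B),\ \ \Df_1(V\sqsubseteq C)\\
(\mathit{new},\mathit{world}): &
 \Df_2(V\sqsubseteq E),\ \ \Df_2(V\sqsubseteq F)\\
(\mathit{new},\mathit{local}): &
 V(a),\ \ A\sqcap C\sqsubseteq\bot,\ \ A\sqcap E\sqsubseteq\bot,\ \
 B\sqcap E\sqsubseteq\bot,\ \ B\sqcap C\sqcap F\sqsubseteq\bot .
\end{array}
\]
The justified maps are the minimal hitting sets of the four conflicts at
$(\mathit{new},\mathit{local})$. Naming exceptions by their right-hand sides, they
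are $X=(\{A,B\},\emptyset)$, $Y=(\{A\},\{E,F\})$ and $Z=(\{C\},\{E\})$. Time gives
$X\to Y$. It does not decide the other two comparisons, for which coverage gives
$Y\to Z$ and $Z\to X$. So this \eval-free sCKR has no CKR model.

A strict partial order on $X,Y,Z$ would have an optimal element. Hence Theorem~2 of
BEK, by which an asprin order captures entailment for \eval-disconnected sCKRs,
does not hold for two relations with (MP) as defined there.\EndEx
\end{example}

\head{Semantics.}
To reason in the presence of cycles, some answer sets have to be accepted although
they can be improved. We only ask that such an answer set is itself involved in a
cycle.

\begin{definition}[repair]
An answer set is \emph{tenable} if it is preferred or lies on a cycle of the
improvement graph. A \emph{repair} of $W$ selects, for each program that has answer
sets, a non-empty set of tenable answer sets. An atom is \emph{entailed} under the
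repair if it belongs to all selected answer sets.
\end{definition}

A repair need not be computable or invariant under renaming. The \emph{Schwartz
repair} (Schwartz 1972) selects the strongly connected components without outgoing
edges, that is, the optimal elements of the transitive closure. Further repairs
arise by deleting edges on cycles, according to any policy, until the graph is
acyclic, and taking the answer sets that are then preferred. One may also keep the
preferred answer sets when there are any, and use another repair otherwise.

\head{Reasoning and Complexity.}
Call a non-empty set of patterns \emph{balanced} if its union is symmetric. For
instance, $\{(\dn,\ud),(\ud,\dn)\}$ is a balanced subset of $\Wc$ and of $\Wr$. Our
main result is the following.

\begin{theorem}\label{thm:main}
Let $W$ be a fixed qualitative preference.
\begin{enumerate}[label=(\roman*)]
\item If $W$ has no balanced subset, one can compute in polynomial time integer
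weights for the atoms such that every improvement lowers the total weight. Hence
all improvement graphs are acyclic, and the answer sets of minimum weight form a
repair with entailment in $\mathrm P^{\mathrm{NP}}$.
\item If $W$ has a balanced subset, entailment is PSPACE-hard under every repair of
$W$, and PSPACE-complete under the Schwartz repair. Deciding whether a preferred
answer set exists is $\Sigma^p_2$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $W_1=W$. As long as $W_j\neq\emptyset$, its union is not symmetric. So it
contains an event $e_j$, on a criterion $g_j$, but not the opposite event. Let
$W_{j+1}$ consist of the patterns in $W_j$ without $e_j$. These have no event on
$g_j$, so the process ends after $d\leq k$ rounds.

Let $n$ be the number of atoms. Give each atom of criterion $g_j$ the weight
$(n+1)^{d-j}$ if $e_j=g_j\dn$, and the negative of this otherwise. All other atoms
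get weight $0$. Let $\pat(X,Y)\in W_j\setminus W_{j+1}$. Then $X$ and $Y$ agree on
$g_1,\dots,g_{j-1}$. On $g_j$ the weight drops by at least $(n+1)^{d-j}$, and the
remaining atoms together change it by less. The minimum weight is found by binary
search with an NP oracle, and one more query decides entailment.
\end{proof}

The same process tests which case applies, since it never removes a member of a
balanced subset. Part (ii) is proved in the next section. It shows that the usual
way of combining preferences cannot be strengthened without treating criteria of
equal rank differently.

\begin{corollary}\label{cor:max}
Partition the criteria into levels $L_1,\dots,L_m$. Let $P$ consist of the
non-empty patterns that have only $\dn$-events on the first level on which they
have any event. Then $P$ falls under case (i). Every qualitative preference
$W\supsetneq P$ that is invariant under permutations within the levels falls under
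case (ii).
\end{corollary}

\begin{proof}
The union of a non-empty subset of $P$ has only $\dn$-events on its first level, so
it is not symmetric. A pattern in $W\setminus P$ has an $\up$-event on its first
level $L_j$. Consider all patterns of $W$ without events on $L_1,\dots,L_{j-1}$. By
invariance, they cover all $\up$-events on $L_j$. Those in $P$ cover all
$\dn$-events on $L_j$ and all events on later levels. So they form a balanced set.
\end{proof}

With single-source slots as criteria and relations as levels, $P$ is the
combination of \texttt{pareto} and \texttt{lexico} in the asprin encoding of BEK.

\section{Encoding of Computations in Preferences}\label{sec:enc}

Let $W$ have a balanced subset. Let $\Gamma$ be a finite alphabet, $n\geq1$,
$\Omega\subseteq\Gamma^n$ and $f\colon\Omega\to\Omega$. We construct
interpretations whose improvement graph iterates $f$. The difficulty is that $W$
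compares \emph{all} pairs of interpretations. An unintended edge may close a short
cycle, and a repair is free to select that cycle. The danger is greatest where two
orbits of $f$ merge, because their interpretations gradually become equal there.

\head{Schedule.}
Let $S$ be the set of criteria that occur in a balanced subset of $W$, and let
$\full$ be the pattern of all events on $S$. Only criteria in $S$ will receive
atoms. The set $K=\{p\in W\mid p\subseteq\full\}$ has union $\full$. List $K$
\emph{by non-increasing size}, and let $p_1,\dots,p_r$ be the shortest prefix with
union $\full$. We have $r\geq2$, since $\full\notin W$. A \emph{sweep} is the
sequence
\[
p_1,\,p_2,\ p_1,\,p_3,\ \dots,\ p_1,\,p_r
\]
of length $T=2(r-1)$. Four sweeps form a cyclic sequence $(\pi_t)$, indexed by
$t\in\mathbb Z_{4T}$. Step $t$ leads from time $t$ to time $t+1$ and is to have
pattern $\pi_t$. Any two consecutive steps include $p_1$, and any $T$ consecutive
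steps have union $\full$.

\head{Clock.}
For each $g\in S$ and all steps $a\neq b$ with $g\up\in\pi_a$ and $g\dn\in\pi_b$,
take an atom of criterion $g$ that is true exactly at the times $a+1,\dots,b$, read
cyclically. Let $Z_t$ be the set of clock atoms that are true at time $t$. Then
\begin{equation}\label{eq:clock}
\pat(Z_s,Z_{s+\delta})=\pi_s\cup\dots\cup\pi_{s+\delta-1}
\qquad\text{for }1\leq\delta\leq2T.
\end{equation}
Indeed, atoms change only in steps that contain the corresponding event.
Conversely, take an event in one of these $\delta$ steps. The opposite event occurs
in one of the other $4T-\delta$ steps, and the atom for this pair of steps
witnesses the event. In particular, $Z_0\to Z_1\to\dots\to Z_0$ is a cycle.

\head{Registers.}
Each $g\in S$ has two registers $R_{g,0}$ and $R_{g,1}$. The register $R_{g,h}$
consists of atoms $(g,h,i,\gamma)$ of criterion $g$, for $1\leq i\leq n$ and
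$\gamma\in\Gamma$. It \emph{holds} $x$ if exactly the atoms $(g,h,i,x_i)$ are true,
and it is \emph{empty} if none is. A register that holds different strings in $X$
and $Y$ contributes both $g\dn$ and $g\up$ to $\pat(X,Y)$.

A \emph{state} is a pair $(t,x)\in\mathbb Z_{4T}\times\Omega$. Write $t=2Th+\tau$
with \emph{half} $h\in\{0,1\}$ and \emph{offset} $0\leq\tau<2T$. The interpretation
$M(t,x)$ consists of $Z_t$ and the following register contents for each $g\in S$:
\begin{itemize}[label=--,nosep]
\item $R_{g,1-h}$ holds $f(x)$ if $g\up$ occurs in one of
$\pi_0,\dots,\pi_{\tau-1}$, and is empty otherwise;
\item $R_{g,h}$ is empty if $g\dn$ occurs in one of $\pi_T,\dots,\pi_{\tau-1}$, and
holds $x$ otherwise (in particular for $\tau\leq T$).
\end{itemize}
Intuitively, the first sweep of each half writes $f(x)$ and the second erases $x$,
always at the earliest opportunity. Every criterion has a non-empty register at all
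times. The successor state $\sigma(t,x)$ is $(t+1,x)$ if $\tau<2T-1$, and
$(t+1,f(x))$ otherwise.

\begin{example}\label{ex:sweep}
For $\Wc$ and $\Wr$ we can take $p_1=(\dn,\ud)$ and $p_2=(\ud,\dn)$, so $T=2$.
Step~0 writes $f(x)$ in criterion~2, and step~1 writes it in criterion~1. Step~2
erases $x$ in both, and step~3 only advances the clock.\EndEx
\end{example}

\head{Correctness.}
All intended edges are present, and every other edge is a shortcut along them.

\begin{lemma}[simulation]\label{lem:sim}
For all states $u$ and $v$ we have $M(u)\to M(\sigma u)$, and $M(u)\to M(v)$ implies
$M(v)=M(\sigma^\delta u)$ for some $\delta\geq1$.
\end{lemma}

Backward edges are excluded because a largest pattern occurs in every second step.
An edge between two merging orbits would require a pattern that is larger than the
current one and can erase a register that is still filled. By the order of the
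sweep, that pattern would already have erased it. The details are in
Appendix~\ref{app:sim}.

Call $x\in\Omega$ \emph{periodic} if $f^j(x)=x$ for some $j\geq1$.

\begin{lemma}\label{lem:per}
In the improvement graph on the interpretations $M(u)$, the non-empty registers of
a tenable interpretation hold periodic strings.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sim} no $M(u)$ is preferred, so a tenable $M(u)$ lies on a cycle.
Going around the cycle repeatedly and applying the lemma to each edge, we obtain
$M(u)=M(\sigma^ju)$ for arbitrarily large $j$. For large $j$ the string of
$\sigma^ju$ is periodic, and so is its image under $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a deterministic polynomial-space machine that always halts, and an input $w$.
Configurations are strings $C$ of a fixed polynomial length, and $C_0$ is the
initial one. As usual, each symbol of the next configuration $\mathrm{step}(C)$
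depends on three adjacent symbols of $C$. We extend this rule arbitrarily to
strings that are not configurations. Halting configurations remain unchanged and
show acceptance in their first symbol. Let $\mathrm{acc}(C)\in\{0,1\}$ be this test
on the first symbol. Choose a polynomially bounded $\ell$ such that $2^\ell-1$
bounds the running time. On strings $(z,C,b)$ with an $\ell$-bit counter $z$ and a
last bit $b$, define
\begin{equation}\label{eq:f}
f(z,C,b)=
\begin{cases}
(z+1,\ \mathrm{step}(C),\ b) & \text{if } z<2^\ell-1,\\
(0,\ C_0,\ \mathrm{acc}(C)) & \text{otherwise.}
\end{cases}
\end{equation}
Every orbit is reset infinitely often, and from the second reset on its last bit is
the answer of the machine on $w$. So every periodic string ends with this answer.

Let $\Pi$ guess a state $u$ and derive $M(u)$, using auxiliary atoms without
criterion. Such a program can be built in polynomial time, and Lemma~\ref{lem:per}
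applies to its answer sets. Fix $g\in S$ and add the rule
\[
\mathit{yes}\leftarrow\mathtt{not}\,(g,0,n,0),\ \mathtt{not}\,(g,1,n,0).
\]
If $w$ is accepted, all tenable answer sets contain $\mathit{yes}$. Otherwise none
does. This one reduction proves PSPACE-hardness for all repairs. For the Schwartz
repair, $X$ is selected iff every answer set reachable from $X$ can reach $X$. This
is decidable in polynomial space by Savitch's theorem, and hence so is entailment.

The existence of a preferred answer set is in $\Sigma^p_2$ by guess and check. For
hardness, take a formula $\exists x\forall y\,\neg\varphi(x,y)$. Let $Z_t^x$ be
$Z_t$ with the assignment $x$ written into $R_{g,0}$ for all $g\in S$. The program
guesses $x,y,t$, derives $Z_t^x$, and requires $\varphi(x,y)$ unless $t=0$. Answer
sets with different $x$ have pattern $\full$ and are not adjacent. If
$\varphi(x,\cdot)$ is satisfiable, all times occur for $x$, and by~\eqref{eq:clock}
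every answer set for $x$ can be improved. Otherwise only $t=0$ occurs, and the
answer sets for $x$ are preferred.
\end{proof}

\section{Repairs of Contextual Hierarchies}

Repairs of (MP) are defined as before, with justified maps in place of answer sets.
An assertion is entailed at $\cx$ if it holds there in all CAS-models of all
selected maps. Theorem~\ref{thm:main} does not transfer automatically, since the
justified maps of an sCKR are far less arbitrary than the answer sets of a program.
Nevertheless, only the simplest grids escape the lower bound.

\begin{theorem}\label{thm:ckr}
Let $\Cl$ be a fixed grid.
\begin{enumerate}[label=(\roman*)]
\item Let an sCKR over $\Cl$ have a justified map. Suppose that $\Cl$ has at most
one slot, or that the sCKR is \eval-free and at most one relation is non-empty.
Then a CKR model exists, and one is obtained by minimizing a sum of weights of
exceptions.
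\item Suppose that $\Cl$ has at least two slots. Then there are fixed TBox axioms
over $\Cl$, two of them defeasible, for which entailment of an atomic assertion is
PSPACE-hard under every repair of (MP), with only the assertions as input. If at
least two relations are non-empty, the axioms can be chosen without \eval.
\end{enumerate}
\end{theorem}

\head{Translation.}
For (ii), choose slots $(i_1,\cx_1)\neq(i_2,\cx_2)$ with $i_1\leq i_2$. Let
$\mathcal F$ be the family of the interpretations $M(u)$ for the schedule of
Example~\ref{ex:sweep} and the function~\eqref{eq:f}. Two properties allow us to
turn $\mathcal F$ into the set of justified maps.

\begin{lemma}\label{lem:circuit}
$\mathcal F$ is an antichain under inclusion. One can construct in polynomial time
a monotone circuit $H$, with the atoms as inputs, that is true on a set $D$ iff $D$
intersects every member of $\mathcal F$.
\end{lemma}

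The inputs and gates of $H$ become individuals. For $g=1,2$ we state
$\Df_{i_g}(I_g\sqsubseteq A_g)$ at some context that is $\prec_{i_g}$-above
$\cx_g$, and we assert $I_g(a)$ at $\cx_g$ for each atom $a$ of criterion $g$. At
$\cx_1$ we state
\[
\begin{array}{c}
\eval(A_1,\cx_1)\sqsubseteq\On,\qquad \eval(A_2,\cx_2)\sqsubseteq\On,\\[2pt]
\exists\mathit{or}.\On\sqsubseteq\On,\qquad
\exists\mathit{left}.\On\sqcap\exists\mathit{right}.\On\sqsubseteq\On,\qquad
\On\sqcap\mathit{Out}\sqsubseteq\bot .
\end{array}
\]
Assertions at $\cx_1$ describe $H$. The role $\mathit{or}$ links an OR-gate to its
inputs, $\mathit{left}$ and $\mathit{right}$ link a binary AND-gate to its inputs,
and $\mathit{Out}$ marks the output.

If two relations $i_1<i_2$ are non-empty, we can take $\cx_1=\cx_2$ minimal in all
coordinates and not maximal in coordinates $i_1$ and $i_2$. In that case we write
$A_g$ for $\eval(A_g,\cx_g)$.

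A set of exceptions restores consistency iff it contains a member of $\mathcal F$,
and justification forces it to be minimal. So the justified maps are the members of
$\mathcal F$, and Lemma~\ref{lem:per} applies. The proofs are in
Appendix~\ref{app:ckr}.

\section{Possibilities and Limits of Algebraic Measures}

BEK obtain a preferred model of a single-relational, \eval-free sCKR as an overall
weight, and they observe that their construction needs transitivity. We ask when
\emph{any} semiring can do this with short values. The semiring and the formula may
depend on the atoms and their criteria. They must not depend on the rules, as they
could otherwise contain the result.

\begin{definition}[selector]
Fix $W$ and a set of atoms with their criteria. A \emph{selector} consists of a
semiring, a weighted formula and a decoding function that maps $\mu(\Pi)$ to a
tenable answer set of $\Pi$, for every program $\Pi$ over these atoms that has
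answer sets.
\end{definition}

\begin{theorem}\label{thm:sem}
Let $W$ be a fixed qualitative preference.
\begin{enumerate}[label=(\roman*)]
\item If $W$ has no balanced subset, every set of $n$ atoms has a selector over the
tropical semiring whose overall weights have $O(n)$ bits. It returns a preferred
answer set.
\item Otherwise, for every $\ell\geq1$ there is a set of $O(\ell)$ atoms on which
every selector has at least $2^{2^\ell}$ distinct overall weights. The same holds
if the decoding function instead has to tell whether a preferred answer set exists.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:sem}, uses no complexity assumption. Part (i) does
cover non-transitive preferences. An example is $\Wc\setminus\{(\ud,\dn)\}$, where
two steps with pattern $(\dn,\ud)$ can compose to $(\dn,\up)$.

\section{Discussion and Conclusions}

We have shown that a fixed qualitative preference is either refined by weights or
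has only PSPACE-hard repairs. The preference of BEK is of the second kind as soon
as time and coverage are both present in a grid.

That combined preferences can lose transitivity is well known; see Chomicki (2003)
for database queries and Doyle and Wellman (1991) for default reasoning.
Theorem~\ref{thm:main}(i) is a simple relative of the results that derive
lexicographic orders or hierarchies of vetoes from rationality conditions (Fishburn
1975; Blau and Deb 1977; Andr\'eka et al.\ 2002). These results say which rules of
combination behave well. Our main contribution is the lower bound for all the other
rules, whatever repair is applied to them.

PSPACE-hardness is known for dominance and consistency in CP-nets (Goldsmith et
al.\ 2008), for sink equilibria of games (Fabrikant and Papadimitriou 2008), and for
finding points on limit cycles (Papadimitriou and Vishnoi 2016). Restarting a
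machine so that its answer is visible in the long run, as in~\eqref{eq:f}, is a
standard device in such proofs. In those problems the preference or the dynamics is
part of the input, and the reduction can design it. Here the preference is fixed
and arbitrary, and the reduction controls only which interpretations are present.
Lemma~\ref{lem:sim} bridges this gap. For explicitly listed alternatives, the
Schwartz set is easy to compute (Brandt et al.\ 2009).

Our $\Sigma^p_2$-reduction makes assignments incomparable by complementary atoms,
as Eiter and Gottlob (1993) do for circumscription. Eiter and Kiesel (2023) study
the complexity of sums of products over a given semiring, whereas
Theorem~\ref{thm:sem}(ii) ranges over all semirings. Its proof is the usual
indexing argument from communication complexity (Kushilevitz and Nisan 1997),
applied to our construction.

\head{Outlook.}
For CKRs, Corollary~\ref{cor:max} supports taking the Pareto and lexicographic
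order of the asprin encoding as the definition of model preference. This gives up
some comparisons even where they cause no cycle, which is how it avoids the lower
bound. We leave open the classification of preferences that mix inclusion tests
with cardinalities. Cycles alone cannot be the criterion there: a majority vote on
three counts is cyclic, but its Schwartz repair is in $\mathrm P^{\mathrm{NP}}$,
since there are only polynomially many triples of counts.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andr\'eka, H., Ryan, M. and Schobbens, P.-Y. 2002. Operators and laws for
combining preference relations. \emph{J. Log. Comput. 12}, 1.
\item Blau, J. H. and Deb, R. 1977. Social decision functions and the veto.
\emph{Econometrica 45}, 4.
\item Bozzato, L., Eiter, T. and Kiesel, R. 2021. Reasoning on multi-relational
contextual hierarchies via answer set programming with algebraic measures.
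\emph{Theory Pract. Log. Program. 21}, 5. arXiv:2108.03100.
\item Bozzato, L., Eiter, T. and Serafini, L. 2018. Enhancing context knowledge
repositories with justifiable exceptions. \emph{Artif. Intell. 257}.
\item Bozzato, L., Serafini, L. and Eiter, T. 2018. Reasoning with justifiable
exceptions in contextual hierarchies. In \emph{Proc. KR}. Appendix:
arXiv:1808.01874.
\item Brandt, F., Fischer, F. and Harrenstein, P. 2009. The computational
complexity of choice sets. \emph{Math. Log. Q. 55}, 4.
\item Brewka, G., Delgrande, J., Romero, J. and Schaub, T. 2015. asprin:
Customizing answer set preferences without a headache. In \emph{Proc. AAAI}.
\item Chomicki, J. 2003. Preference formulas in relational queries. \emph{ACM
Trans. Database Syst. 28}, 4.
\item Doyle, J. and Wellman, M. P. 1991. Impediments to universal preference-based
default theories. \emph{Artif. Intell. 49}.
\item Eiter, T. and Gottlob, G. 1993. Propositional circumscription and extended
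closed-world reasoning are $\Pi^p_2$-complete. \emph{Theor. Comput. Sci. 114}, 2.
\item Eiter, T. and Kiesel, R. 2020. Weighted LARS for quantitative stream
reasoning. In \emph{Proc. ECAI}.
\item Eiter, T. and Kiesel, R. 2023. Semiring reasoning frameworks in AI and their
computational complexity. \emph{J. Artif. Intell. Res. 77}, 207--293.
\item Fabrikant, A. and Papadimitriou, C. H. 2008. The complexity of game dynamics:
BGP oscillations, sink equilibria, and beyond. In \emph{Proc. SODA}.
\item Fishburn, P. C. 1975. Axioms for lexicographic preferences. \emph{Rev. Econ.
Stud. 42}, 3.
\item Goldsmith, J., Lang, J., Truszczy\'nski, M. and Wilson, N. 2008. The
computational complexity of dominance and consistency in CP-nets. \emph{J. Artif.
Intell. Res. 33}.
\item Kushilevitz, E. and Nisan, N. 1997. \emph{Communication Complexity}.
Cambridge University Press.
\item Papadimitriou, C. H. and Vishnoi, N. K. 2016. On the computational complexity
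of limit cycles in dynamical systems. In \emph{Proc. ITCS}.
\item Schwartz, T. 1972. Rationality and the myth of the maximum. \emph{No\^us 6},
2.
\item Serafini, L. and Homola, M. 2012. Contextualized knowledge repositories for
the Semantic Web. \emph{J. Web Semant. 12}.
\end{list}}

\appendix

\section{Correctness of the Simulation}\label{app:sim}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $u=(s,x)$. From $M(u)$ to $M(\sigma u)$, the clock contributes exactly $\pi_s$
by~\eqref{eq:clock}. A register of criterion $g$ is filled only if $g\up\in\pi_s$,
it is erased only if $g\dn\in\pi_s$, and it does not change otherwise. This
includes the last step of a half $h$, after which all $R_{g,h}$ are empty and all
$R_{g,1-h}$ hold $f(x)$. Hence
\begin{equation}\label{eq:step}
\pat(M(u),M(\sigma u))=\pi_s\in W .
\end{equation}

Now let $v=(t,y)$ and $q=\pat(M(u),M(v))$. If $s=t$, the clocks agree and the same
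registers are empty. Then $q$ is symmetric and there is no edge. If $s\neq t$, we
may exchange $u$ and $v$ so that $t=s+\delta$ with $1\leq\delta\leq2T$. It
therefore suffices to show that
\begin{center}
if $q\in W$ or $\bar q\in W$, then $q\in W$ and $M(v)=M(\sigma^\delta u)$.
\end{center}
Assume the premise. Then $q$ or $\bar q$ belongs to $K$, so $q\neq\full$ and
$|q|\leq|p_1|$. By~\eqref{eq:clock}, $q$ contains
$\rho=\pi_s\cup\dots\cup\pi_{t-1}$. In particular, $\delta<T$.

Suppose first that $M(v)=M(\sigma^\delta u)$. Then \eqref{eq:step} gives
$q\subseteq\rho$, so $q=\rho$. If $\delta=1$, then $q=\pi_s\in W$. If $\delta\geq2$,
then $q\supseteq p_1$, and thus $q=p_1\in W$.

Suppose now that $M(v)\neq M(\sigma^\delta u)$, and let $\sigma^\delta u=(t,x')$.
Then $x'\neq y$. Let $h$ be the half and $\tau$ the offset of $t$. We obtain a
contradiction in each of three cases.

\emph{Case 1: $\tau\leq T$.} All registers $R_{g,h}$ hold $y$ in $M(v)$. As
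$\delta<T$, there are two possibilities for $s$. Either it lies in the same half
with offset below $T$, and $x'=x$. Or it lies in the preceding half with offset
above $T$, and $x'=f(x)$. In both cases all $R_{g,h}$ hold $x'$ in $M(u)$. So
$q=\full$, a contradiction.

In the remaining cases $\tau>T$. Then $s$ lies earlier in the same half, and
$x'=x$.

\emph{Case 2: $\tau>T$, and some $R_{g,h}$ is non-empty at time $t$.} This register
holds $x$ in $M(u)$ and $y$ in $M(v)$. So both $q$ and $\bar q$ contain $g\dn$.
Step $t-1$ belongs to the erasing sweep; let $\pi_{t-1}=p_j$. The steps of this
sweep up to $t-1$ include $p_1,\dots,p_j$. None of them contains $g\dn$, as the
register has not been erased. Hence $q\supsetneq p_j$. One of $q$ and $\bar q$ is
in $K$, and being larger than $p_j$, it is one of $p_1,\dots,p_{j-1}$. But it
contains $g\dn$, a contradiction.

\emph{Case 3: $\tau>T$, and all $R_{g,h}$ are empty at time $t$.} From
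$M(t,x)\neq M(t,y)$ we get $f(x)\neq f(y)$. Let $g\in S$. In $M(v)$ the register
$R_{g,1-h}$ holds $f(y)$. If it is non-empty in $M(u)$, it holds $f(x)$ there and
contributes both events on $g$. If it is empty in $M(u)$, it contributes $g\up$. In
this situation the offset of $s$ is below $T$, so $R_{g,h}$ is non-empty in $M(u)$
and contributes $g\dn$. Again $q=\full$, a contradiction.
\end{proof}

\section{Proofs for Contextual Hierarchies}\label{app:ckr}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Two distinct members of $\mathcal F$ with the same time have a non-empty symmetric
pattern. For different times, their pattern or its converse contains $(\dn,\ud)$ or
$(\ud,\dn)$ by~\eqref{eq:clock}. In both cases they are incomparable on some
criterion. So $\mathcal F$ is an antichain.

For the function~\eqref{eq:f}, the words $(x_1,f(x)_1)\cdots(x_n,f(x)_n)$ with
$x\in\Omega$ are exactly the words accepted by an acyclic nondeterministic
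automaton of polynomial size. The automaton keeps track of the position and guesses
which line of~\eqref{eq:f} applies. For the first line, it checks an increment
without overflow using a carry bit, checks $\mathrm{step}$ with a window of three
positions, and compares the last bits. For the second line, it compares the
counters and the new configuration with fixed strings, and remembers
$\mathrm{acc}(C)$ until the last position.

Take one copy of the automaton for each time $t$. Label a transition that reads
$(\gamma,\gamma')$ at position $i$ with the register atoms that $M(t,x)$ has at this
position when $x_i=\gamma$ and $f(x)_i=\gamma'$. These labels are non-empty. Join a
new source to the start of copy $t$ by an edge labelled $Z_t$, merge the accepting
states into one sink, and delete all vertices that do not reach the sink. The
members of $\mathcal F$ are the unions of the labels along the paths from source to
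sink.

For each vertex $v$ other than the sink, define
\[
H_v=\bigwedge_{\text{edges } e \text{ from } v \text{ to } v'}
\Bigl(H_{v'}\vee\bigvee_{a\in\mathrm{label}(e)}a\Bigr),
\]
where $H_{v'}$ is omitted if $v'$ is the sink. By induction, $H_v$ is true on $D$
iff $D$ intersects a label on every path from $v$ to the sink. The gate of the
source is the output of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ckr}]
(i) In both cases at most one relation $\prec$ is non-empty. Choose natural numbers
$d(\cx)$ with $d(\cx)>d(\cx')$ whenever $\cx\prec\cx'$. Give an exception with
source $\cx$ the weight $(n+1)^{d(\cx)}$, where $n$ is the number of possible
exceptions. If $\chi_i(\cx)>\chi'_i(\cx)$, then some exception in
$\chi'_i(\cx)\setminus\chi_i(\cx)$ has a larger exponent than all exceptions in
$\chi_i(\cx)\setminus\chi'_i(\cx)$. So $\chi_i(\cx)$ is lighter.

A justified map of minimum total weight has minimum weight in every slot. This is
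trivial for one slot. Without \eval, it holds because the conditions on CAS-models
and justification concern each context separately, so that justified choices for
the contexts can be combined freely. Hence no justified map wins against it.

(ii) We determine the justified maps of the sCKR in the translation. Take a
CAS-model for any map. At a context other than $\cx_g$, we can enlarge $A_g$ to the
whole domain and still have a CAS-model, since no axiom reads $A_g$ there. (In the
\eval-free variant this uses that $\cx_1=\cx_2$ has no context below it.) At
$\cx_g$, we can shrink $I_g$ to the individuals for which it is asserted. An
exception that is satisfied in some CAS-model for the map has no clashing set.
Therefore a justified map can only override $I_g\sqsubseteq A_g$ in the slot
$(i_g,\cx_g)$, and only on atoms of criterion $g$. We identify such maps with sets
$\chi$ of atoms.

Let $D$ be the complement of $\chi$. If $H$ is true on $D$, the axioms force $\On$
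on the output gate, and there is no CAS-model. If $H$ is false on $D$, we obtain a
CAS-model as follows. Interpret $A_g$ at $\cx_g$ as the atoms of criterion $g$ in
$D$, and elsewhere as the whole domain. Interpret $\On$ as the inputs and gates that
are true on $D$, and the other symbols as asserted. Condition (ii) of CAS-models
does not impose $I_g\sqsubseteq A_g$ at $\cx_g$, because $\cx_g$ differs from the
source in coordinate $i_g$. Thus $\chi$ has a CAS-model iff it contains a member of
$\mathcal F$.

If $\chi\setminus\{a\}$ still contains a member, then the CAS-model for
$\chi\setminus\{a\}$ is also one for $\chi$. It satisfies the exception on $a$, so
$\chi$ is not justified. Conversely, let $\chi$ be minimal, and let $a\in\chi$ have
criterion $g$. No CAS-model for $\chi$ satisfies $A_g(a)$ at $\cx_g$, so
$\{I_g(a),\neg A_g(a)\}$ is a clashing set. Since $\mathcal F$ is an antichain, the
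justified maps are exactly its members. By Example~\ref{ex:two}, (MP) compares them
by $\Wc$ or by $\Wr$.

Finally, add an AND-gate $\mathit{yes}$ with the inputs $(1,0,n,0)$ and
$(1,1,n,0)$. It feeds into no other gate, so the justified maps do not change. We
apply Lemma~\ref{lem:per}. If $w$ is accepted, no tenable map contains either
input, and $\On(\mathit{yes})$ holds at $\cx_1$ in all their CAS-models. If $w$ is
rejected, every tenable map contains one of the inputs, and the CAS-model
constructed above falsifies $\On(\mathit{yes})$. So under every repair,
$\On(\mathit{yes})$ is entailed at $\cx_1$ iff $w$ is accepted. Only the assertions
depend on $w$.
\end{proof}

\section{Proofs for Algebraic Measures}\label{app:sem}

\begin{proof}[Proof of Theorem~\ref{thm:sem}]
(i) Let $a_1,\dots,a_n$ be the atoms, and let $\omega_i$ be the weight of $a_i$ from
Theorem~\ref{thm:main}(i). Let $\nu_i$ be the integer $2^n\omega_i+2^{i-1}$, and
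take the weighted formula
\[
\alpha=(a_1*\nu_1+\neg a_1)*\dots*(a_n*\nu_n+\neg a_n).
\]
Over the tropical semiring, $\mu(X)=\sum_{a_i\in X}\nu_i$, and the overall weight is
the least such value. As $\sum_i2^{i-1}<2^n$, it is attained by an answer set of
minimum $\omega$-weight, which is preferred. The residue modulo $2^n$ is the
characteristic vector of this answer set. The values have $n+O(k\log n)$ bits.

(ii) For a family $\mathcal G$ of interpretations, let $\mu(\mathcal G)$ be the
overall weight of the program that guesses an interpretation and excludes those
outside $\mathcal G$ by constraints. The guess uses one complementary atom without
criterion per atom. For disjoint families,
$\mu(\mathcal G\cup\mathcal G')=\mu(\mathcal G)\oplus\mu(\mathcal G')$.

Let $\Omega=\{0,1\}\times\{0,1\}^\ell\times\{0,1\}$. For
$\beta\colon\{0,1\}^\ell\to\{0,1\}$ and $z^*\in\{0,1\}^\ell$, apply the
construction of Section~\ref{sec:enc} to
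\[
f(0,z,b)=(1,z,\beta(z)),\qquad f(1,z,b)=(0,z^*,b).
\]
It uses $O(\ell)$ atoms, which do not depend on $\beta$ or $z^*$. Both periodic
strings end with $\beta(z^*)$. The interpretations $M(t,x)$ with $x_1=0$ form a
family $\mathcal G_\beta$ that depends only on $\beta$. Those with $x_1=1$ form a
family $\mathcal G'_{z^*}$ that depends only on $z^*$. The two families are
disjoint, because the clock determines $t$, and any non-empty register then
determines $x_1$. By Lemma~\ref{lem:per}, decoding
$\mu(\mathcal G_\beta)\oplus\mu(\mathcal G'_{z^*})$ reveals $\beta(z^*)$. As $z^*$ is
arbitrary, $\mu(\mathcal G_\beta)$ determines $\beta$. This gives $2^{2^\ell}$
distinct overall weights.

For the last claim, use the interpretations $Z_t^x$ from the proof of
Theorem~\ref{thm:main}(ii). For $U\subseteq\{0,1\}^\ell$, let
$\mathcal G_U=\{Z_t^x\mid x\in U,\ t\in\mathbb Z_{4T}\}$. Let $\mathcal G'_x$ have
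the single member $Z_0^x\cup\{\mathit{mark}\}$, where $\mathit{mark}$ is a new atom
without criterion. The disjoint union $\mathcal G_U\cup\mathcal G'_x$ has a
preferred member iff $x\notin U$. Hence $\mu(\mathcal G_U)$ determines $U$.
\end{proof}

\end{document}
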